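# One Popularity Signal for All Segments: Trial-Offer Markets with Consumer Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies trial-offer markets in which heterogeneous consumers may try another product after rejecting one. The platform knows nothing about tastes, shows everybody the same popularity count, and rotates its ranking to cancel position bias.

Suppose that the count is suitably scaled and discounted, and that the number of attempts a consumer is willing to make follows a common increasing-failure-rate law with mean $\mu$. On every sequence of $T$ consumers, the purchase count then yields, in expectation, at least a fraction $\mu/(2\mu-1)$ of the sales of the best product ordering in hindsight, up to an error $O(\sqrt{T\log T})$. This fraction is tight for every such law. A count that also credits the products which buyers rejected raises the fraction to $1-1/e$. No polynomial-time policy guarantees more over this class of laws unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

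With independent arrivals and undiscounted purchase counts, market shares converge almost surely to a maximizer of a concave function, which is a Nash welfare when patience is geometric. With geometric patience and no position bias, the signal $d^r$ makes every market predictable exactly when $r\le 1/2$ or $r=1$. For a common geometric law, we also determine the largest possible gain from segmentation.

## 1 Introduction

Online platforms routinely tell consumers how often each product has been bought. The MusicLab experiment showed that this information changes what people try and can make outcomes hard to predict (Salganik et al., 2006). Research on trial-offer markets, where a product is sampled before it is bought, has since looked for conditions under which the signal helps. For identical consumers who try one product, ranking by quality leads to a monopoly of the best product (Van Hentenryck et al., 2015).

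Berbeglia, Berbeglia and Van Hentenryck (2015), henceforth BBV, introduced $K$ consumer segments. They showed that optimizing the ranking becomes NP-hard and that ranking by average quality still produces a monopoly. They also showed that separate rankings and signals for the segments can multiply sales by up to $K$. Their policies require known qualities, their guarantees are asymptotic, and each consumer tries at most one product. On the last point they refer to a reduction of Van Hentenryck, Flores and Berbeglia (2016), under which repeated trials are equivalent to a single trial.

That reduction was proved for one segment. With several segments it does not preserve the dynamics, because consumers who are badly served search longer and so give more opportunities to the products they like. This paper shows that the resulting feedback lets one shared count solve the ranking problem approximately, without any information about tastes. Its contributions are the following.

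1. Under a *neutral ranking*, which cancels position bias, a suitably scaled and discounted purchase count achieves a fraction $\mu/(2\mu-1)$ of the sales of the best ordering, up to $O(\sqrt{T\log T})$. Tastes may change arbitrarily from one consumer to the next. Patience must follow a common increasing-failure-rate (IFR) law with mean $\mu$. The fraction is tight (Theorem 3 and Proposition 2).

2. In the same setting, counting every product that a buyer tried achieves $1-1/e$. Over the class of IFR laws, this is optimal in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4 and Proposition 3). The proof rests on a sharp inequality for IFR laws.

3. With independent arrivals, undiscounted purchase counts and the neutral ranking, market shares converge almost surely to a maximizer of an explicit concave function. Patience may vary across segments and needs only a finite third moment (Theorem 1). The average quality ranking, in contrast, can be unpredictable (Proposition 1).

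4. With geometric patience and equal visibilities, the exponents $r>0$ for which the signal $d^r$ makes all markets predictable form the set $(0,1/2]\cup\{1\}$ (Theorem 2). Thus weakening social influence can destroy predictability.

5. For a common continuation probability, the paper gives the tight replacement for the factor $K$ of BBV (Theorem 5).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats the long-run dynamics, Section 5 the finite-horizon guarantees, and Section 6 segmentation. Section 7 concludes. Proofs are in the appendix.

## 2 Related literature

The choice model comes from Krumme et al. (2012), and its version with segments from BBV. Van Hentenryck, Flores and Berbeglia (2016) added continuation in a single segment. The geometric model below is their model with a constant probability of continuing after a rejection. Analytis et al. (2017) study consumers with diverse tastes who search in order of popularity.

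Maldonado et al. (2018) proved that every sublinear power signal is predictable in a homogeneous market. Zhu, Cheung and Xie (2023) extended this to heterogeneous single-trial markets in which either visibilities or qualities are common to all segments. They also related equilibria to a Nash welfare whose weights depend on the equilibrium. Reducing continuation to a single trial makes both visibilities and qualities depend on the segment, so their convergence theorem does not apply here.

Ferreira et al. (2022) and Asadpour et al. (2023) rank products for impatient heterogeneous consumers, with ratios $1/2$ and $1-1/e$. Online algorithms that run separate learners for the positions also reach $1-1/e$ (Radlinski et al., 2008; Streeter et al., 2009). That ratio is therefore known to be attainable by algorithms that control each position. The question here is what one displayed count achieves through the consumers' own choices.

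The closest precedent for Theorem 4 is Pasteris et al. (2024). They draw a fixed number of items from one distribution and reward all of them by an importance-weighted exponential update. Related ideas appear in replication schemes for peer-to-peer networks (Cohen and Shenker, 2002; Reich and Chaintreau, 2009). Theorem 4 uses a plain counter, allows random and unknown patience, and competes with ordered lists.

Several techniques are borrowed. The harmonic-sum supermartingale is used by Laslier and Laslier (2017) for a different urn. Beggs (2005) and Celis et al. (2017) connect reinforcement and imitation with low regret, and Caplin et al. (2015) obtain a logarithmic objective in a model of learning from market shares. The factor-two argument is of the type introduced by Vetta (2002). Contraction in Hilbert's metric goes back to Birkhoff (1957).

## 3 The Model

**Motivation.** A listener who dislikes one song often samples another before leaving. We add this possibility to the model of BBV and keep their trial probabilities.

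**Formalization.** There are $N$ products and $N$ positions, with visibilities $v_1\ge\dots\ge v_N>0$. Segment $k\in[K]$ has weight $w_k>0$, appeals $a_{i,k}>0$, an outside option $z_k\ge0$, and a quality vector $q_k=(q_{i,k})_i\in[0,1]^N$. We assume that $\bar q_i=\sum_kw_kq_{i,k}>0$ for all $i$. Except in Section 5, the segments of successive consumers are drawn independently with probabilities $w_k$.

A consumer of segment $k$ draws an integer *patience* $M_k\ge1$, whose law has a finite third moment, and then makes *attempts*. In an attempt with ranking $\sigma$ and signal $d$, she tries product $i$ with probability
$$
p_{i,k}(\sigma,d)=\frac{v_{\sigma(i)}(a_{i,k}+d_i)}{\sum_jv_{\sigma(j)}(a_{j,k}+d_j)+z_k},\tag{1}
$$
and tries nothing with the remaining probability. She buys a tried product $i$ with probability $q_{i,k}$. She leaves after her first purchase or after $M_k$ attempts, and the signal is then updated.

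BBV is the case $M_k\equiv1$. Tastes that persist over repeated trials of a product are covered by qualities in $\{0,1\}$, since $K$ is unrestricted.

Write $\bar F_j=\Pr(M\ge j)$. A patience law is *geometric* with continuation probability $c\in[0,1)$ if $\bar F_j=c^{j-1}$. It is *IFR* if $\bar F_{j+1}/\bar F_j$ is nonincreasing while $\bar F_j>0$. Geometric and deterministic laws are IFR.

If each attempt succeeds with probability $y$, the expected number of attempts and the purchase probability are
$$
h(y)=\sum_{j\ge1}\bar F_j(1-y)^{j-1},\qquad f(y)=y\,h(y)=1-\mathbb E(1-y)^M .
$$
The function $h$ is nonincreasing, and $f$ is increasing and concave. In the geometric case $h(y)=1/(1-c+cy)$. A subscript on $h$ or $f$ indicates whose law is used.

The signal starts at $d=0$ and records *credits*, according to one of two rules.

- The **purchase signal** gives one credit to the product bought.
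- The **trail signal** gives one credit for every trial made by a consumer who ends up buying, including the trials she rejected.

The two rules coincide when $M\equiv1$. A signal is *cumulative* if a credit to $i$ sets $d\leftarrow d+e_i$. It is *fading with memory* $L>0$ if a credit to $i$ sets $d\leftarrow e^{-1/L}d+e_i$.

Let $D=\sum_id_i$ and $\phi=d/D$, and let $\Delta$ be the probability simplex. Let $P^t$ be the probability that consumer $t$ buys, given the past.

**Definition 1.** A market is *predictable* if $\phi^t$ converges almost surely and $P^t$ converges almost surely to a deterministic constant.

## 4 Ranking Policies

### 4.1 Average quality ranking

Ordering the products by $\bar q_i$ is predictable and asymptotically optimal in BBV. Neither property survives search.

**Proposition 1.** *There is a market with two products, three segments and a common geometric patience law with the following property. Under the average quality ranking and the cumulative purchase signal, both $\{\limsup P^t<0.26\}$ and $\{\liminf P^t>0.68\}$ have positive probability.*

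### 4.2 Neutral ranking

Put $u_i=1+d_i$, $U=N+D$ and $x_i=u_i/U$.

**Definition 2.** Before each attempt, the *neutral ranking* draws a product $i$ with probability $x_i$ and, independently, a position $j$ with probability proportional to $v_j$. It displays the cyclic shift of $(1,\dots,N)$ that puts $i$ in position $j$.

This policy uses no information about consumers. When visibilities are equal, it is equivalent to any fixed ranking. Let $p_{i,k}$ be the average of (1) over the shift, and define
$$
A=N+1+\max_k\frac{v_1\sum_ja_{j,k}+z_k}{v_N}.
$$

**Lemma 1.** *Under the neutral ranking, $p_{i,k}\ge(a_{i,k}+d_i)/(D+A-1)$. Moreover, both $p_{i,k}/x_i$ and $x_i/p_{i,k}$ are at most $1+C/u_i$, for a constant $C$ that does not depend on $d$.*

For $\psi\in\Delta$, define the concave functions
$$
R(\psi)=\sum_kw_kf_k(q_k\cdot\psi),\qquad \Phi(\psi)=\sum_kw_k\int_0^{q_k\cdot\psi}h_k(y)\,dy .
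$$
Here $R(\psi)$ is the purchase probability when all attempts are drawn from $\psi$.

**Theorem 1.** *Use the neutral ranking and a cumulative signal.*

1. *With the purchase signal, $\phi^t$ converges almost surely to a maximizer of $\Phi$. The function $R$ has the same value $R^*$ at all these maximizers, and $P^t\to R^*$ almost surely.*
2. *With the trail signal, $\phi^t$ converges almost surely to a maximizer of $R$, and $P^t\to\max_\Delta R$ almost surely.*

*Suppose also that $\Pr(M_k\ge2)>0$ for all $k$, and that any $K+1$ or fewer of the vectors $(q_{i,1},\dots,q_{i,K})$ are affinely independent. Then each limit is deterministic and is supported on at most $K$ products.*

For a common continuation probability $c>0$, maximizing $\Phi$ means maximizing the Nash welfare
$$
\sum_kw_k\ln(1-c+c\,q_k\cdot\psi).
$$
Monopoly is no longer the rule. If each of two segments accepts its own product with certainty and rejects the other, both products survive exactly when $\min_kw_k>(1-c)\max_kw_k$.

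### 4.3 The strength of the popularity signal

BBV ask what happens with several segments when the signal is nonlinear. Replace each $d_i$ by $d_i^r$ in (1). With one attempt per consumer, the results cited in Section 2 suggest that all $r<1$ are safe. With search this is false.

**Theorem 2.** *Fix $r>0$. Consider markets with equal visibilities, the cumulative purchase signal, and geometric patience whose parameter may depend on the segment. All such markets are predictable if and only if $r\le1/2$ or $r=1$.*

*For every other $r$ and every $\varepsilon>0$, there is such a market with at most two segments in which both $\{\limsup P^t\le2\varepsilon\}$ and $\{\liminf P^t\ge1/3\}$ have positive probability.*

## 5 Market Efficiency in Finite Time

We now let the sequence of consumers be arbitrary but fixed in advance. Consumer $t$ has her own qualities $q_t$, appeals, outside option and patience law. The maximum in the definition of $A$ runs over all consumers.

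Throughout this section the platform uses the neutral ranking and a fading signal, and **all appeals are at least 2**. Smaller appeals are handled by shrinking each credit to half the smallest appeal, which amounts to rescaling the appeals and outside options.

Fix any window of $T$ consecutive consumers, and let $S$ be the expected number of purchases in it. Sums over $t$ run over this window. We use two benchmarks, both chosen in hindsight. The first is the best *lottery* from which to draw all attempts:
$$
\mathrm{LOT}=\max_{\psi\in\Delta}\sum_tf_t(q_t\cdot\psi).
$$
The second lets the platform dictate every trial. Under a *list* $\lambda=(i_1,i_2,\dots)$, which may contain repetitions, the $j$th attempt is a trial of $i_j$. Consumer $t$ then buys with probability
$$
\Pi_t(\lambda)=\sum_j\Pr(M_t\ge j)\,q_{i_j,t}\prod_{s<j}(1-q_{i_s,t}).
$$
Let
$$
\mathrm{OPT}_\ell=\sup_{\lambda_1,\dots,\lambda_\ell}\ \sum_t\max_{s\le\ell}\Pi_t(\lambda_s).
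$$
Thus $\mathrm{OPT}_1$ is the value of the best ordering. The benchmark $\mathrm{OPT}_\ell$ also chooses the best division of the consumers into $\ell$ groups.

### 5.1 The purchase signal

**Theorem 3.** *Use the fading purchase signal, and let $\mathcal E=AT/L+(L+A)\ln(L+2)$.*

1. *For arbitrary patience laws, $\mathrm{LOT}\le2S+\mathcal E$.*
2. *If all consumers have the same IFR patience law, with mean $\mu$, then for every $\ell\ge1$,*
$$
\mathrm{OPT}_\ell\le\Big(\ell+1-\frac1\mu\Big)S+\ell\,\mathcal E .
$$
*In particular, $S\ge\frac{\mu}{2\mu-1}(\mathrm{OPT}_1-\mathcal E)$.*

For large $T$, the choice $L=\sqrt{AT/\ln T}$ gives $\mathcal E=O(\sqrt{AT\ln T})$. The error depends neither on patience nor on the number of segments. Also $A=O(N)$ when the appeals and the ratios $v_1/v_N$ and $z_k/v_N$ are bounded.

For $\mu=1$, which is the BBV model with a fading signal, the fraction is one. The error then matches the $\Omega(\sqrt{NT})$ lower bound for bandit algorithms (Auer et al., 2002) up to a logarithmic factor.

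**Proposition 2.** *For every IFR law and every $\ell$, the factor $\ell+1-1/\mu$ cannot be lowered, even if an error $o(T)$ is allowed. This holds for every choice of $L=L(T)$ with $\mathcal E=o(T)$.*

### 5.2 The trail signal

The purchase signal rewards a product even when its buyer would have found something else. The trail signal removes this bias by also rewarding the products she rejected, since those rejections did not cost a sale. To compare the resulting lottery with a list, we need the following inequality.

**Lemma 2.** *Let $M$ be IFR, let $\rho\in[0,1)$, and put $y_j=f^{-1}(\rho\bar F_j)$. Then*
$$
\prod_{j\ge1}(1-y_j)\ge1-\rho .
$$

Equality holds for both deterministic and geometric laws.

**Theorem 4.** *Use the fading trail signal. Suppose that every patience law has mean at most $\mu$ and second moment at most $\mu_2$, and let*
$$
\mathcal E'=(A\mu+\mu_2)T/L+(L+A)\ln(L+2).
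$$

1. *We have $S\ge\mathrm{LOT}-\mathcal E'$.*
2. *If all consumers have the same IFR patience law, then $S\ge(1-1/e)\,\mathrm{OPT}_1-\mathcal E'$.*

The platform does not need to know the patience law. The moment bounds serve only to tune $L$, which gives $\mathcal E'=O\big(\sqrt{(A\mu+\mu_2)T\ln T}\big)$ for large $T$.

**Proposition 3.** *Fix $\varepsilon,\delta>0$. Consider polynomial-time policies that may dictate every trial but are not told the current consumer's tastes. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such policy guarantees*
$$
S\ge(1-1/e+\varepsilon)\,\mathrm{OPT}_1-\mathrm{poly}(N)\,T^{1-\delta}
$$
*for all sequences of consumers with a common deterministic patience $m\le N$.*

Some assumption on patience is needed to compare a lottery with a list. Suppose that segment $j\le m$ accepts only product $j$, has patience $j$, and has weight proportional to $1/j$. The list $(1,\dots,m)$ sells to everybody. Since $f_j(y)\le jy$, every lottery sells to a fraction at most $1/\sum_{j\le m}j^{-1}$.

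## 6 Market Segmentation and its Limits

Return to independent arrivals, with a common continuation probability $c$. Let $q_k^*=\max_iq_{i,k}$. No policy can sell with probability above
$$
P_{\rm seg}=\sum_kw_kf(q_k^*),
$$
which is the rate reached when each segment has its own monopoly of a best product. We compare it with the limit $R^*$ of the unsegmented purchase signal in Theorem 1.

**Theorem 5.** *Suppose that $q=\min_kq_k^*>0$. Then*
$$
1\le\frac{P_{\rm seg}}{R^*}\le1+(K-1)\,\frac{1-c}{1-c+cq}.
$$
*The upper bound is attained for all $K$, $c$ and $q$.*

At $c=0$ this is the factor $K$ of BBV. With ten segments, $c=0.9$ and $q=1$, the largest gain falls from $10$ to $1.9$. Search therefore substitutes for consumer data when each segment has a clear favourite. Proposition 2 shows that the gain can remain large when the groups are themselves diverse.

## 7 Conclusions and Future Research

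When consumers search and position bias is cancelled, a shared popularity count gives weight to the tastes that the market currently neglects. Under a common IFR patience law, the fading purchase count asymptotically achieves more than half of the sales of the best ordering. Counting the trials of buyers achieves the best ratio available to efficient algorithms over that class. Predictability is more delicate: it holds for the linear signal under the neutral ranking, but can fail under the quality ranking or a slightly sublinear signal.

The model has limits. Patience does not depend on which product was rejected, and the ranking is redrawn between attempts. Consumers are also assumed to follow (1) whichever count is shown. Relaxing these assumptions, and finding the exact range of predictable exponents for a fixed continuation probability, remain open.

## Appendix: Proofs

We use three published results.

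- **Robbins and Siegmund (1971).** Let $V_t,\alpha_t,\beta_t\ge0$ be adapted, with $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\alpha_t+\beta_t$ and $\sum\beta_t<\infty$ almost surely. Then almost surely $V_t$ has a finite limit and $\sum\alpha_t<\infty$.
- **Lévy's Borel–Cantelli lemma** (Williams, 1991, §12.15). For an adapted sequence of events, the number that have occurred is asymptotic to the sum of their conditional probabilities, almost surely on the event that this sum diverges.
- **Feige (1998).** For each $\varepsilon>0$, given a set system and an integer $m$, it is NP-hard to distinguish the case where some $m$ sets cover all elements from the case where any $m$ sets cover at most a fraction $1-1/e+\varepsilon$.

### Proof of Lemma 1

Let $v_\Sigma=\sum_jv_j$ and $Z_\sigma=\sum_jv_{\sigma(j)}u_j$, and let $Z_{\sigma,k}$ be the denominator of (1). The shift $\sigma$ has probability $Z_\sigma/(Uv_\Sigma)$. Hence
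$$
p_{i,k}=\frac{a_{i,k}+d_i}{U}\sum_\sigma\frac{v_{\sigma(i)}}{v_\Sigma}\cdot\frac{Z_\sigma}{Z_{\sigma,k}},
$$
where the weights $v_{\sigma(i)}/v_\Sigma$ sum to one over the $N$ shifts.

We have $Z_\sigma\ge v_NU$ and $Z_{\sigma,k}-Z_\sigma\le v_N(A-N-1)$. So $Z_\sigma/Z_{\sigma,k}\ge U/(D+A-1)$, which gives the first claim.

For the second, $(a_{i,k}+d_i)/u_i$ and its inverse are $1+O(1/u_i)$. Likewise $Z_\sigma/Z_{\sigma,k}$ and its inverse are $1+O(1/U)$, and $U\ge u_i$. ∎

### Expected credits

Consider a consumer with qualities $q$ and attempt probabilities $p$, and put $y=q\cdot p$. Let $\kappa_i$ be the number of credits she gives to product $i$. Then $\mathbb E\kappa_i=p_ig_i(y)$, where
$$
g_i(y)=\begin{cases}q_ih(y)&\text{(purchase signal)},\\ q_ih(y)-(1-q_i)\,y\,h'(y)=q_if'(y)-y\,h'(y)&\text{(trail signal)}.\end{cases}\tag{2}
$$
The first line is immediate. For the second, the probability that she buys at attempt $j$ after rejecting $i$ at a specified earlier attempt is $\bar F_j\,p_i(1-q_i)(1-y)^{j-2}y$. Sum this over the $j-1$ earlier attempts and over $j$.

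In both cases $g_i\ge0$, and $g_i$ is Lipschitz because $\mathbb EM^3<\infty$.

### Proof of Theorem 1

Let $\Psi=\Phi$ for the purchase signal and $\Psi=R$ for the trail signal. Put $G_i(x)=\sum_kw_kg_{i,k}(q_k\cdot x)$. By (2), $G(x)-\nabla\Psi(x)$ is a multiple of $(1,\dots,1)$. Concavity gives
$$
G(x)\cdot(\psi-x)\ge\Psi(\psi)-\Psi(x)\qquad(\psi,x\in\Delta).\tag{3}
$$

By Lemma 1, each consumer buys with probability at least $\min_i\bar q_i/(1+C)$. She gives at most $M$ credits. Hence $U^t/t$ is almost surely bounded away from $0$ and $\infty$.

*A supermartingale.* Let $H(n)=\sum_{j=1}^{n-1}1/j$. For $\psi\in\Delta$ put
$$
V_\psi=\sum_i\psi_i\big(H(U)-H(u_i)\big)\ge0 .
$$
Comparison with an integral gives
$$
0\le H(U)-H(u_i)+\ln x_i\le1/u_i.\tag{4}
$$

Condition on the past, and let $\kappa=\sum_i\kappa_i$. Lemma 1 gives $|p_{i,k}-x_i|\le C/U$ and $x_i\le p_{i,k}(1+C/u_i)$. With (2), it follows that
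$$
\mathbb E\kappa=G(x)\cdot x+O(1/U),\qquad \frac{G_i(x)}U\le\frac{\mathbb E\kappa_i}{u_i}+\frac{C\,\mathbb E\kappa_i}{u_i^2}+O(U^{-2}).
$$
Given the segment and the patience, $\kappa_i$ is dominated by a binomial variable with parameters $M$ and $p_{i,k}$. So $\mathbb E[\kappa_i(\kappa_i-1)]=O(x_i^2)$, and therefore $\mathbb E\kappa_i\le\Pr(\kappa_i\ge1)+O(x_i^2)$. Moreover,
$$
H(U+\kappa)-H(U)\le\frac\kappa U,\qquad H(u_i+\kappa_i)-H(u_i)\ge\frac{\kappa_i}{u_i}-\frac{\kappa_i(\kappa_i-1)}{2u_i^2}.
$$
Let $\psi$ maximize $\Psi$. These estimates and (3) give, for a constant $C'$,
$$
\mathbb E\big[V_\psi^{t+1}-V_\psi^t\big]\le-\frac{\max\Psi-\Psi(x)}U+C'\Big(\frac1{U^2}+\sum_i\frac{\Pr(\kappa_i\ge1)}{u_i^2}\Big).
$$

The error terms are almost surely summable. This is clear for $U^{-2}$. For the others, $\sum_t\mathbf 1\{\kappa_i^t\ge1\}/(u_i^t)^2\le\pi^2/6$ on every path, so the sum of the conditional expectations has finite mean. By the Robbins–Siegmund theorem, $V^t_\psi$ converges and
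$$
\sum_t\frac{\max\Psi-\Psi(x^t)}{U^t}<\infty .
$$

*Convergence.* The quantity $V_\psi$ is linear in $\psi$, and finitely many maximizers span all the others. So, almost surely, $V^t_\psi$ converges for all maximizers $\psi$ simultaneously.

Since $\sum_t1/U^t=\infty$, some subsequence of $x^t$ tends to a maximizer $\bar x$. Along it, (4) gives $V^t_{\bar x}\to-\sum_i\bar x_i\ln\bar x_i$. This is then the limit of the whole sequence $V^t_{\bar x}$. By (4) again,
$$
\limsup_t\sum_i\bar x_i\ln(\bar x_i/x^t_i)\le0 .
$$
Pinsker's inequality yields $x^t\to\bar x$. Hence $\phi^t\to\bar x$ and $P^t\to R(\bar x)$.

*The limit.* If $M_k\equiv1$, then $h_k\equiv1$. Otherwise the $k$th term of $\Psi$ is strictly concave in $q_k\cdot\psi$, so $q_k\cdot\psi$ is constant over the maximizers. Thus $\nabla\Psi$ is constant over the maximizers. For $\Psi=\Phi$, the optimality conditions give
$$
R(\bar x)=\nabla\Phi(\bar x)\cdot\bar x=\max_i\partial_i\Phi(\bar x),\tag{5}
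$$
so $R(\bar x)$ is a constant $R^*$.

Under the additional assumptions, the vectors $(q_{i,k})_k$ of the products that maximize $\partial_i\Psi$ lie in one hyperplane of $\mathbb R^K$. There are therefore at most $K$ of them, and they are affinely independent. Every maximizer is supported on these products, so it is determined by the numbers $q_k\cdot\bar x$. ∎

### A trapping lemma

Consider a fixed ranking and the cumulative purchase signal with exponent $r$. As $D\to\infty$, the probability that the next consumer buys $i$ approaches, uniformly in $\phi$,
$$
b_i(\phi)=\psi_i\sum_kw_kq_{i,k}h_k(q_k\cdot\psi),\qquad\text{where }\ \psi_i=\frac{v_{\sigma(i)}\phi_i^r}{\sum_jv_{\sigma(j)}\phi_j^r}.
$$
We have $\sum_ib_i\ge\min_i\bar q_i>0$. Put $\pi_i=b_i/\sum_jb_j$.

**Lemma 3.** *Let $\mathcal R=\{\phi\in\Delta:\phi_j\ge\theta_j\text{ for all }j\in J\}$, where $\theta_j>0$ and $\sum_{j\in J}\theta_j<1$. Suppose that $\pi_j>\theta_j$ on $\mathcal R$ for every $j\in J$. Then, with positive probability, $\phi^t\in\mathcal R$ for all large $t$.*

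*Proof.* Observe the market at purchase times. By compactness there is $\eta>0$ such that $X_j=d_j-\theta_jD$ has drift at least $\eta$ whenever $\phi\in\mathcal R$ and $D$ is large. The increments of $X_j$ lie in an interval of length one. By Hoeffding's lemma, $e^{-\eta X_j}$ is a supermartingale until $\phi$ leaves $\mathcal R$.

The probability of ever leaving is therefore at most the initial value of $\sum_je^{-\eta X_j}$. This is below one at any state where all the $X_j$ are large. Such a state is reached with positive probability, because every product can be bought in every state. ∎

We will use the following consequence for two products. If $\limsup_{\phi_i\to0}\pi_i/\phi_i<1$, then the lemma applies to arbitrarily small neighbourhoods of the other product's monopoly.

### Proof of Proposition 1

Take $c=2000/2001$, $v_1=9v_2$, and weights proportional to $(100,100,1)$. Let $q_{i,k}=Q_{i,k}/2000$, where
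$$
Q_{1,\cdot}=(0,1,2000),\qquad Q_{2,\cdot}=(1,7,1000).
$$
The average qualities are proportional to $2100$ and $1800$, so product 1 is ranked first.

Put $\gamma_{i|j}=201\sum_kw_kQ_{i,k}/(1+Q_{j,k})$. To within $0.01$,
$$
\gamma_{1|1}=51,\quad\gamma_{2|1}=450.5,\quad\gamma_{1|2}=14.5,\quad\gamma_{2|2}=138.5 .
$$
As $\phi\to e_j$, the ratio $\pi_i/\phi_i$ for $i\ne j$ tends to $v_i\gamma_{i|j}/(v_j\gamma_{j|j})$. This is below $0.99$ for $j=1$ and below $0.95$ for $j=2$. So Lemma 3 applies near both monopolies. Their purchase probabilities are $R(e_1)\approx0.254$ and $R(e_2)\approx0.689$. ∎

### Proof of Theorem 2

The case $r=1$ follows from Theorem 1.

*The case $r\le1/2$.* Let $c=\max_kc_k<1$ and $s_{j,k}=1-c_k+c_kq_{j,k}\in[1-c,1]$. Then
$$
b_i(\phi)=\phi_i^r\sum_k\frac{w_kq_{i,k}}{\sum_js_{j,k}\phi_j^r}.
$$
For positive vectors, Hilbert's projective metric is
$$
\varrho(\phi,\phi')=\max_i\ln(\phi_i/\phi'_i)-\min_i\ln(\phi_i/\phi'_i).
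$$

Put $\Gamma_k(\phi)=\ln\sum_js_{j,k}\phi_j^r$. Its gradient with respect to $\ln\phi$ is $r$ times a probability vector that dominates $(1-c)\psi$. Any two such vectors are within total variation distance $c$. Integrating along a segment in logarithmic coordinates shows that the numbers $\Gamma_k(\phi')-\Gamma_k(\phi)$ lie in an interval of length $rc\,\varrho(\phi,\phi')$.

Each number $\ln(b_i(\phi)/b_i(\phi'))-r\ln(\phi_i/\phi'_i)$ lies in the same interval. Hence
$$
\varrho(b(\phi),b(\phi'))\le r(1+c)\,\varrho(\phi,\phi').
$$
Since $r(1+c)<1$ and the open simplex is complete under $\varrho$, the map $\pi$ has a unique positive fixed point $\phi^*$.

Let $b_i^t$ be the conditional probability that consumer $t$ buys $i$, and let $B_i^t=\sum_{s<t}b_i^s$. Since $D\le t$, we have $b_i^t\ge\beta((1+d_i^t)/t)^r$ for some $\beta>0$. So $B_i^t\to\infty$, and Lévy's lemma gives $d_i^t/B_i^t\to1$. For large $t$ and some $\beta'>0$, it follows that
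$$
(B_i^{t+1})^{1-r}-(B_i^t)^{1-r}\ge(1-r)(B_i^{t+1})^{-r}b_i^t\ge\beta't^{-r}.
$$
Thus $\liminf d_i^t/t>0$ for every $i$, and $\bar\varrho=\limsup\varrho(\phi^t,\phi^*)$ is finite.

Take any $\varrho'>r(1+c)\bar\varrho$. Since $b_i^t/b_i(\phi^t)\to1$, the vectors $b^t$ eventually lie in the convex cone $\{b:\varrho(b,\phi^*)\le\varrho'\}$. Summing them and using $d_i^t/B_i^t\to1$ gives $\bar\varrho\le\varrho'$. Hence $\bar\varrho=0$. So $\phi^t\to\phi^*$, and $P^t$ has a deterministic limit.

*The case $1/2<r<1$.* We may take $\varepsilon\le1/2$ as small as needed. Put
$$
\theta=6^{-1/(1-r)},\qquad n=\big\lceil(\varepsilon\theta^r)^{-1/(1-r)}\big\rceil .
$$
There are products $0,1,\dots,n$ and two segments, with weights proportional to $(1,\varepsilon)$. Product 0 has quality one for both. Segment 1 has $c_1=0$ and quality zero for the other products. Segment 2 has $c_2=1-\varepsilon$ and quality $\varepsilon$ for them.

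Writing $y=\psi_0$, we obtain
$$
\frac{\pi_0}{1-\pi_0}=\frac y{1-y}\cdot\frac{2\varepsilon+(1-\varepsilon)\big(y+\varepsilon(1-y)\big)}{\varepsilon^2}.\tag{6}
$$

Consider first the region where $\phi_j\ge\theta/n$ for all $j\ge1$. There
$$
1/\varepsilon\le n^{1-r}\theta^r\le\sum_{j\ge1}\phi_j^r\le n^{1-r}.
$$
So $y/(1-y)\le\varepsilon$, and (6) is at most $4$. For $j\ge1$ this gives
$$
\pi_j\ge\frac15\cdot\frac{(\theta/n)^r}{n^{1-r}}=\frac{6\theta}{5n}>\frac\theta n .
$$
Lemma 3 applies, and the limiting purchase probability in this region is at most $y+\varepsilon\le2\varepsilon$.

Now consider the region where $\phi_0/(1-\phi_0)\ge\xi$, with $\xi=n^{(1-r)/r}=O(\varepsilon^{-1/r})$. There $\sum_{j\ge1}\phi_j^r\le n^{1-r}(1-\phi_0)^r\le\phi_0^r$, so $y\ge1/2$. Then (6) is at least $1/(4\varepsilon^2)$, which exceeds $\xi$ for small $\varepsilon$ because $r>1/2$. Lemma 3 applies again, and the limiting purchase probability is at least $w_1y\ge1/3$.

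*The case $r>1$.* Take one segment, one attempt, and two products of qualities $1$ and $\min(\varepsilon,1)$. For either product, $\pi_i=O(\phi_i^r)=o(\phi_i)$ as $\phi_i\to0$. So Lemma 3 applies near both monopolies. ∎

### Proof of Theorem 3

A fading signal satisfies $D\le1/(1-e^{-1/L})\le L+1$. Put $W=L+A$. By Lemma 1, every attempt is a trial of $i$ with probability at least $(2+d_i)/W$.

We track $\ln(1+d_i)$, which lies in $[0,\ln(L+2)]$. Multiplying $d_i$ by $e^{-1/L}$ lowers it by at most $1/L$. Adding one to a counter whose value is at most $d_i$ raises it by at least $1/(2+d_i)$.

Let $n_t$ be the number of attempts of consumer $t$, and let $Y_t$ indicate that she buys. Given the past, she buys $i$ with probability at least $q_{i,t}(2+d_i)\,\mathbb En_t/W$. The expected change in $\ln(1+d_i)$ is therefore at least
$$
\frac{q_{i,t}\,\mathbb En_t}W-\frac{\mathbb EY_t}L .
$$
Take full expectations, sum over the window, and use $S\le T$. For every $i$,
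$$
\sum_tq_{i,t}\,\mathbb En_t\le\frac WLS+W\ln(L+2)\le S+\mathcal E.\tag{7}
$$

*Part 1.* For all $y,y'\in[0,1]$ we have $f(y')\le f(y)+y'h(y)$. For $y'\le y$ this holds because $f$ is increasing, and for $y'>y$ because $h$ is nonincreasing. Take $y$ to be the conditional success probability of an attempt of consumer $t$. Then
$$
f_t(q_t\cdot\psi)\le\mathbb EY_t+(q_t\cdot\psi)\,\mathbb En_t .
$$
Sum over $t$ and apply (7).

*Part 2.* For an IFR law, $M-j+1$ conditioned on $M\ge j$ is stochastically smaller than $M$. So the expected unused patience of a buyer is at most $\mu-1$, whatever the attempt at which she buys. A consumer who does not buy uses all her patience. Therefore
$$
\mu\le\mathbb En_t+(\mu-1)\,\mathbb EY_t.\tag{8}
$$

Fix a list $\lambda$, and let $\psi^\lambda=\sum_j\bar F_je_{i_j}/\mu\in\Delta$. We have both $\Pi_t(\lambda)\le\mu\,q_t\cdot\psi^\lambda$ and $\Pi_t(\lambda)\le1$. Multiplying (8) by $\Pi_t(\lambda)/\mu$ gives
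$$
\Pi_t(\lambda)\le(q_t\cdot\psi^\lambda)\,\mathbb En_t+(1-1/\mu)\,\mathbb EY_t .
$$
For $\ell$ lists, bound the maximum of the first term by its sum over the lists. Summing over $t$ and applying (7) yields
$$
\mathrm{OPT}_\ell\le\ell(S+\mathcal E)+(1-1/\mu)S .\qquad∎
$$

### Proof of Proposition 2

Take equal visibilities, all appeals equal to 2, no outside option, and products $0,1,\dots,\ell n$. For each product there is a segment that accepts it with certainty and accepts nothing else. The segment of product 0 has weight $\omega$, and every other segment has weight $\omega/\mu$, where $\omega$ normalizes the weights. Draw the consumers independently.

Since $h(1)=1$ and $h(0)=\mu$, all partial derivatives of $\Phi$ at $e_0$ equal $\omega$. So $e_0$ maximizes $\Phi$ and $R^*=\omega$.

All segments have the same attempt distribution $p^t\in\Delta$. Averaging (7) over the arrivals and using concavity gives
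$$
\sum_t\mathbb E\big[\max\Phi-\Phi(p^t)\big]\le\sum_t\mathbb E\big[\nabla\Phi(p^t)\cdot(e_0-p^t)\big]\le\mathcal E=o(T).
$$
The function $R$ is continuous on the compact set $\Delta$ and equals $\omega$ at every maximizer of $\Phi$. Hence expected sales are $\omega T+o(T)$.

Now divide the products $1,\dots,\ell n$ into $\ell$ lists of length $n$, and put product 0 at the head of the first list. The expected sales of these lists are at least
$$
\omega T\Big(1+\frac1\mu\sum_{j=2}^{n+1}\bar F_j+\frac{\ell-1}\mu\sum_{j=1}^n\bar F_j\Big).
$$
The bracket tends to $\ell+1-1/\mu$ as $n\to\infty$. A smaller factor valid for all sequences would also be valid on average, which is a contradiction. ∎

### Proof of Lemma 2

Replacing $M$ by $\min(M,m)$ preserves the IFR property, lowers $f$, and leaves $\bar F_1,\dots,\bar F_m$ unchanged. It can therefore only increase $y_1,\dots,y_m$. So it suffices to treat bounded $M$.

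We use induction on the largest value $m$ of $M$, for all $\rho$ simultaneously. For $m=1$ we have $y_1=\rho$. Let $m\ge2$, and put
$$
\xi_j=-\ln(1-y_j),\qquad\Lambda_j=-\ln(1-\rho\bar F_j),\qquad\Sigma_j=\sum_{s=j}^m\xi_s ,
$$
with $\Sigma_{m+1}=0$. We must show that $\Sigma_1\le\Lambda_1$.

For $2\le s\le m$, let $M^{(s)}$ have the law of $M-s+1$ given $M\ge s$, and let $f^{(s)}$ be its purchase function. This law is IFR, has largest value below $m$, and is stochastically smaller than that of $M$. Thus $f^{(s)}\le f$. The induction hypothesis for $M^{(s)}$ at level $\rho\bar F_s$ gives
$$
\Sigma_s\le\Lambda_s\qquad(2\le s\le m).\tag{9}
$$

Let $\chi(\xi)=-\ln\mathbb Ee^{-\xi(M-1)}$. This function is concave and strictly increasing, and $\chi(0)=0$. The definition of $y_j$ says that
$$
\xi_j+\chi(\xi_j)=\Lambda_j.\tag{10}
$$

For $2\le j\le m$, define $\zeta_j$ by $f^{(2)}(1-e^{-\zeta_j})=\rho\bar F_j/\bar F_2$. The identity $1-e^{-\chi(\xi)}=\bar F_2\,f^{(2)}(1-e^{-\xi})$ shows that $\chi(\zeta_j)=\Lambda_j$. The induction hypothesis for $M^{(2)}$, now at level $\rho$, gives
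$$
\sum_{j=2}^m\zeta_j\le\Lambda_1.\tag{11}
$$

The inverse $\chi^{-1}$ is convex. By (9) and (10), for $j\ge2$,
$$
\zeta_j-\xi_j=\chi^{-1}(\Lambda_j)-\chi^{-1}(\Lambda_j-\xi_j)\ge\chi^{-1}(\Sigma_j)-\chi^{-1}(\Sigma_{j+1}).
$$
Summing over $j$ and using (11) and (10), we obtain
$$
\chi^{-1}(\Sigma_2)+\Sigma_2\le\Lambda_1=\xi_1+\chi(\xi_1).
$$
Since $\xi\mapsto\xi+\chi(\xi)$ is increasing, $\Sigma_2\le\chi(\xi_1)$. Hence $\Sigma_1\le\xi_1+\chi(\xi_1)=\Lambda_1$. ∎

### Proof of Theorem 4

*Part 1.* Condition on the past, and drop the index $t$. Keep $W$, $n$ and $Y$ from the proof of Theorem 3. Fix a product $i$ and put $\nu=2+d_i$.

The consumer gives at most $nY$ credits, so fading lowers $\ln(1+d_i)$ by at most $nY/L$. Her $s$th credit to $i$ raises it by at least
$$
\frac1{\nu+s-1}\ge\frac1\nu-\frac{s-1}{\nu^2}.
$$

For the analysis only, mark each trial of $i$ independently with probability $\nu/(Wp_i)\le1$. Let $\kappa'\le\kappa_i$ be the number of marked credits. By (2), $\mathbb E\kappa'=\nu g_i(y)/W$. Each attempt is a marked trial with probability $\nu/W$, so $\mathbb E[\kappa'(\kappa'-1)]\le\mu_2\nu^2/W^2$.

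Counting only the gains from the first $\kappa'$ credits, the expected change in $\ln(1+d_i)$ is at least
$$
\frac{g_i(y)}W-\frac{\mu_2}{2W^2}-\frac{\mathbb E[nY]}L.\tag{12}
$$

We also have
$$
\mathbb E[nY]=\sum_jj\bar F_j(1-y)^{j-1}y=yf'(y)-yh'(y).
$$
So for every $\psi\in\Delta$, equation (2) and the concavity of $f$ give
$$
\sum_i\psi_ig_i(y)-\mathbb E[nY]=f'(y)(q\cdot\psi-y)\ge f(q\cdot\psi)-f(y).
$$

Multiply (12) by $W\psi_i$, sum over $i$ and over the window, and take expectations. Since $\mathbb E[nY]\le\mu$,
$$
\sum_tf_t(q_t\cdot\psi)-S\le W\ln(L+2)+\frac{\mu_2T}{2W}+\frac{A\mu T}L\le\mathcal E'.
$$

*Part 2.* Take $\rho=1-1/e$ in Lemma 2. Then
$$
\sum_jy_j\le-\sum_j\ln(1-y_j)\le1 .
$$
Given a list $\lambda=(i_1,i_2,\dots)$, we can therefore choose $\psi\in\Delta$ with $\psi\ge\sum_jy_je_{i_j}$ coordinatewise.

For a consumer with qualities $q$, let $\alpha_j=q_{i_j}\prod_{s<j}(1-q_{i_s})$. Then $\alpha_j\le q_{i_j}$ and $\sum_j\alpha_j\le1$. Since $f$ is increasing and concave with $f(0)=0$,
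$$
f(q\cdot\psi)\ge f\Big(\sum_j\alpha_jy_j\Big)\ge\sum_j\alpha_jf(y_j)=\rho\sum_j\alpha_j\bar F_j=\rho\,\Pi(\lambda).
$$
The lottery $\psi$ is the same for all consumers. Thus $\mathrm{LOT}\ge(1-1/e)\,\mathrm{OPT}_1$, and part 1 applies. ∎

### Proof of Proposition 3

Given an instance of Feige's problem, let the sets be the products. Draw each consumer as an independent uniform element. She has patience $m$ and accepts exactly the sets that contain her. All consumers have the same appeals and outside option.

Until she buys, the policy observes only rejections. The products she would try are therefore independent of her identity, and there are at most $m$ of them. Her purchase probability is at most the best coverage fraction of $m$ sets.

If $m$ sets cover everything, then $\mathrm{OPT}_1=T$. The assumed guarantee then gives a sales rate of at least $1-1/e+3\varepsilon/4$ for some $T$ polynomial in $N$. Repeated simulation of the policy distinguishes this case, with bounded error, from coverage at most $1-1/e+\varepsilon/2$. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

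### Proof of Theorem 5

Let $\bar x$ maximize $\Phi$, and put $y_k=q_k\cdot\bar x\le q_k^*$. The lower bound holds because $f$ is increasing.

For the upper bound, let $\theta_k=(1-c)/(1-c+cq_k^*)$ and $\theta=\max_k\theta_k=(1-c)/(1-c+cq)$. Substituting $h(y)=1/(1-c+cy)$ verifies the equality in
$$
f(q_k^*)=\theta_kq_k^*h(y_k)+(1-\theta_k)f(y_k)\le\theta q_k^*h(y_k)+(1-\theta)f(y_k).
$$
The inequality holds because $q_k^*h(y_k)\ge f(y_k)$.

If $i$ is a best product for segment $k$, then (5) gives $w_kq_k^*h(y_k)\le\partial_i\Phi(\bar x)\le R^*$. Multiplying the display by $w_k$ and summing over $k$,
$$
P_{\rm seg}\le\theta KR^*+(1-\theta)R^*=\big(1+(K-1)\theta\big)R^* .
$$

For tightness, take $K$ products with $q_{i,k}=q\,\mathbf 1\{i=k\}$, and weights proportional to $(1,\theta,\dots,\theta)$. All partial derivatives of $\Phi$ at $e_1$ equal $w_1f(q)$. Hence $e_1$ is a maximizer and $R^*=w_1f(q)$. Since $P_{\rm seg}=f(q)$, the ratio is $1/w_1=1+(K-1)\theta$. ∎
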